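\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\mm}{\mathbf{m}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Minimax Regret of Coding over an Unknown Channel under a Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the delivery of a message of $a$ nats within $T$ time-slots over parallel copies of a discrete memoryless channel that is known only to lie in a given family. Each channel use has a cost, and feedback arrives once per slot. We determine the minimax regret against the Shannon limit, over all codes, to within a factor $O(\log a)$. The result holds for every $T$ and every family on which transmission is uniformly profitable and the dispersion is bounded away from zero. The answer is a deterministic recursion, and a policy called MMI-Deadline attains it. For a known channel, the exponent of $a$ in the regret is $2^{-T}$. In a small neighborhood of any channel with positive entries, the exponent obeys one of three laws. At almost every channel, its values for $T=1,2,\ldots$ are $1,\frac23,\frac12,\frac13,\frac27,\frac14,\frac15,\ldots$, so that exponent $1/i$ takes exactly $i+\lfloor\log_2 i\rfloor$ slots, against $\lceil\log_2 i\rceil$ when the channel is known. Under the other two laws, the exponent decreases to $1/3$ and to $1/2$. For the symmetric erasure channels of Cayci and Eryilmaz, not knowing the statistics costs exactly one slot.
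\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eadlines} limit how often a transmitter hears from its receiver. A wideband link can carry a great many symbols in one time-slot, but data that expire after $T$ slots allow only $T-1$ useful rounds of feedback. When channel uses are costly and the channel statistics are unknown, these few rounds have two jobs. They must reveal how to signal over the channel, and they must tell the transmitter how much redundancy is still missing.

Cayci and Eryilmaz \cite{CE} formulated this problem for parallel erasure channels with a common unknown mean. Their controller picks one erasure code per slot, discards blocks that fail, and updates its estimate between frames. They show that the regret against the best policy of this kind is bounded in the number of frames when transmission is profitable, and they propose several classes of channels as the next case. A more basic question remains: how much must be lost to the deadline and to the unknown statistics when \emph{any} code may be used?

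In this paper, we answer this question for general discrete memoryless channels (DMCs). We consider one frame with a large load $a$, so that all learning takes place before the deadline. Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) is that the minimax regret $\bar R^*_T(a)$ over a family of channels satisfies
\begin{equation}\label{eq:main}
c\,\rho_T(a)\le \bar R^*_T(a)\le K\rho_T(a)\log a,
\end{equation}
where $\rho_T$ is given by a recursion in the mutual information and the Hellinger distance. The family need not be convex, smooth or even closed. We then solve the recursion for erasure networks with one or several classes, and in a neighborhood of every channel with positive entries (Theorem \ref{thm:exp}). The two jobs of feedback turn out to compete for slots. At almost every channel, a learner needs exponentially more slots than an informed controller to reach the same regret exponent (Theorem \ref{thm:ae}).

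The two extremes of feedback are well studied. Without feedback, a known channel forces a backoff of order $\sqrt a$ at a fixed error probability \cite{PPV10}. With feedback after each symbol, the backoff is $O(\log a)$ \cite{PPV11}. In the latter setting, Tchamkerten and Telatar \cite{TT} study error exponents over unknown channels, Yavas and Tan \cite{YT} obtain a logarithmic backoff universally when an optimal input law is known, and Yavas \cite{Yavas} adds bandit selection among several channels. For a known channel and finitely many feedback times, achievability bounds appear in \cite{YKE,CYK}. The closest work on unknown channels is by Balasundaram and Jagannathan \cite{BJ}. Over $n$ uses of an erasure channel with separately decoded blocks, they obtain regret $O(n^{2/3})$ with one query and $O(\sqrt n)$ with $O(\log n)$ queries. They ask for the tradeoff between queries and regret, and for other channels. Equation \eqref{eq:main} answers the corresponding questions in the model studied here.

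Two of our exponents have antecedents outside coding. Bartroff \cite{Bartroff} showed that, in multistage sampling of a Brownian motion with known drift, each stage roughly takes the square root of the distance to a boundary. This is the mechanism behind $2^{-T}$, and Lemma \ref{lem:land} adapts it. The exponent $1/(2-2^{1-T})$ is that of batched bandits \cite{Perchet,Gao}. We also borrow maximum mutual information (MMI) decoding \cite{CK}, the use of empirical mutual information as a stopping statistic \cite{TT,YT}, converses based on a mixture of output laws over compositions \cite{Hayashi}, and an inductive comparison of gaps used for contextual bandits \cite{SLX}. The form of Theorem \ref{thm:ae} is modeled on Rissanen's theorem in source coding \cite{Rissanen}.

\section{Dynamic Coding and Learning Problem}
A frame consists of $T\ge1$ time-slots. Logarithms are natural unless a base is shown.

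\textbf{Channel Process:} Any number of channels can be activated in a slot. They are independent copies of a DMC $W$ with finite alphabets $\cX,\cY$ and rows $W_x$. The channel is unknown, but it belongs to a known family $\cW$. We write $I(P,W)$ for the mutual information, $PW$ for the output law and $C(W)$ for the capacity.

\textbf{Arrival Process:} At the start of the frame, a message $M$ arrives. It consists of independent packets, each uniform on $q$ values, and its total size is $a$ nats.

\subsection{Admissible Policies}
The controller and the receiver share a random variable $U$, independent of $M$. In slot $t$, the controller chooses the number $m_t\ge0$ of active channels and their inputs. These are arbitrary functions of $U$, $M$ and all outputs of earlier slots. Let $N_t=m_1+\cdots+m_t$, and let $\cF_t$ be generated by $U$, $M$ and the outputs of slots $1,\ldots,t$.

The receiver sees $U$ and the $T$ output blocks, including their lengths. It then announces the values of any subset of the packets. The throughput $G$ is the size of this subset in nats if all announced values are correct, and is zero otherwise. This allows every code, including the ones in \cite{CE}, and it gives credit for partial delivery.

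\subsection{Regret of a Policy}
As in \cite{CE}, a channel use costs $d>0$, undelivered data are penalized at rate $\lambda\ge0$, and the revenue is $G-\lambda(a-G)-dN_T$. Delivering everything at the Shannon limit would earn $a-da/C(W)$. The regret of a policy $\pi$ is the expected shortfall,
\begin{equation}\label{eq:regret}
\bar R(a,\pi,W)=d\Big(\bbE N_T-\frac{a}{C(W)}\Big)+(1+\lambda)\,\bbE[a-G],
\end{equation}
and the minimax regret is $\bar R^*_T(a)=\inf_\pi\sup_{W\in\cW}\bar R(a,\pi,W)$.

Let $\sigma^2(P,W)=\sum_xP(x)\operatorname{Var}_{W_x}[\log(W_x/PW)]$. We assume that, for some $\kappa>0$ and all $W\in\cW$,
\begin{itemize}
\item[(A1)] $(1+\lambda)C(W)\ge d+\kappa$;
\item[(A2)] $\sigma^2(P,W)\ge\kappa$ whenever $I(P,W)\ge C(W)-\kappa$.
\end{itemize}
The first condition says that transmission is profitable, and the second that the dispersion is positive.

\begin{remark}\label{rem:A2}
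Suppose an output $y_0$ has probability at least $\kappa'$ under every input. Keeping only the term $y_0$ in each variance and applying Jensen's inequality twice gives
\[
\sigma^2(P,W)\ge\kappa'\Big(I(P,W)-\sum_xP(x)\log\frac{W_x(y_0)}{PW(y_0)}\Big)^2\ge\kappa' I(P,W)^2 .
\]
So (A1) implies (A2), with a smaller $\kappa$, whenever the erasure probabilities, or all the entries, are bounded away from zero.
\end{remark}

Positive constants $c,K$ may change from line to line. Except in the case studies, they depend only on $|\cX|,|\cY|,T,d,\lambda,\kappa$, and so does the threshold implied by ``large $a$''.

\subsection{Waste and Distance between Channels}
Let $\Delta_W(P)=C(W)-I(P,W)$. For $\mm\in[0,\infty)^{\cX}$ with sum $|\mm|$, define the \emph{waste}
\[
\ell_W(\mm)=|\mm|\,\Delta_W(\mm/|\mm|),\qquad \ell_W(0)=0 .
\]
It is nonnegative, continuous, convex and positively homogeneous in $\mm$.

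Let $h^2(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$, which is at most $D(\nu\|\nu')$. The map $u\mapsto u^2\log u^2$ is Lipschitz on $[0,1]$, and taking marginals does not increase $h$. Hence there is a constant $K_0$ such that the mutual informations of any two joint laws on $\cX\times\cY$ satisfy
\begin{equation}\label{eq:lip}
|I(\nu)-I(\nu')|\le K_0\,h(\nu,\nu').
\end{equation}
Note also that $h^2(P\times V,P\times W)=\sum_xP(x)h^2(V_x,W_x)$.

\section{Properties of the Deliverable Load}
In this section, we define the quantity $\rho_T$ in \eqref{eq:main} and evaluate it. No coding is involved yet.

\subsection{Learning as a Deterministic Recursion}
\begin{definition}[Deliverable load]
Fix $W\in\cW$ and a budget $R\ge1$. Let $\cB_0=\cW$ and, for $t\ge1$,
\begin{align}
n_t(x)&=\sup\{m(x):\ \ell_V(\mm)\le R\text{ for all }V\in\cB_{t-1}\},\label{eq:n}\\
\cB_t&=\{V\in\cW:\ n_t(x)\,h^2(V_x,W_x)\le1\text{ for all }x\},\label{eq:B}
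\end{align}
with the conventions $\infty\cdot0=0$ and $1/0=\infty$. Put $n_t=\max_xn_t(x)$ and $\omega_t=\sup_{V\in\cB_t}|C(V)-C(W)|$. Define
\begin{equation}\label{eq:A}
A_T(W,R)=\max_{1\le j\le T}\min\Big\{n_j,\ \frac{R^{2^{T-j}}}{\omega_{j-1}},\ R^{2^{T-j+1}}\Big\}.
\end{equation}
The \emph{deliverable load} is $A_T(R)=\inf_{W\in\cW}A_T(W,R)$, and $\rho_T(a)=\inf\{R\ge1:A_T(R)\ge a\}$.
\end{definition}

In words, $n_t(x)$ is the largest number of times that $x$ can be sent in slot $t$ without wasting more than $R$ nats on any channel that is still plausible. The set $\cB_t$, which contains $W$, holds the channels that this many samples cannot tell from $W$. In \eqref{eq:A}, $j$ is the slot that carries the bulk of the load. This requires $a\le n_j$. That slot misses its target by about $a\omega_{j-1}+\sqrt a$, and each later slot takes a square root of the miss. The last two terms ask that the final miss be of order $R$.

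\subsection{Characteristics of the Recursion}
\begin{proposition}\label{prop:gen}
The following hold for every family $\cW$.
\begin{enumerate}
\item The numbers $n_t(x)$ are nondecreasing in $t$ and at least $R/\log|\cX|$. Moreover, $A_T(W,R)\ge cR$, and $A_T(sR)\ge sA_T(R)$ for $s\ge1$.
\item We have $n_t\ge cR^{2-2^{1-t}}$ and $\omega_t\le KR^{-(1-2^{-t})}$. Hence $cR^{2-2^{1-T}}\le A_T(R)\le R^{2^T}$.
\item If $\cW$ is semialgebraic and its entries are bounded away from zero, then $\rho_T(a)=\Theta(a^\gamma)$ for a rational $\gamma$.
\end{enumerate}
\end{proposition}
\noindent The propositions of this section are proved in the Appendix.

\subsection{Case Study: Structured and Unstructured Uncertainty}
\textbf{Case I: Structured Families.} Fix $0<\mu_-<\mu_+<1$. An \emph{erasure network with $k$ classes} is a DMC whose input names a class $i$ and one of $q$ symbols. Its output is that symbol with probability $\mu_i\in[\mu_-,\mu_+]$ and an erasure otherwise; the output does not show the class. The channel of \cite{CE} is the case $k=1$. For $k\ge2$ we assume that packets are long enough that $\log q\ge1/(1-\mu_+)$.

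\begin{proposition}\label{prop:str}
We have $A_T(R)=\Theta(R^s)$, where
\begin{enumerate}
\item $s=2^T$ if $\cW$ is a single channel;
\item $s=2^{T-1}$ if the channels share an optimal input law and their capacities are not all equal, as for the erasure networks with one class;
\item $s=2-2^{1-T}$ for the family of all erasure networks with $k\ge2$ classes;
\item $s=2^{T-2}+\frac12$, if $T\ge2$, for the subfamily of 3) in which the largest $\mu_i$ exceeds the others by at least a fixed margin in $(0,\mu_+-\mu_-)$.
\end{enumerate}
\end{proposition}

\textbf{Case II: Unstructured Families.} Let $Q_W$ be the optimal output law, which is unique and continuous in $W$. Put $g_W(x)=C(W)-D(W_x\|Q_W)\ge0$. Then
\begin{equation}\label{eq:kkt}
\Delta_W(P)=\sum_xP(x)g_W(x)+D(PW\|Q_W).
\end{equation}
A letter is \emph{tight} if $g_W(x)=0$. If the tight rows are linearly independent, then \eqref{eq:kkt} shows that the optimal input law $P_W$ is unique.

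\begin{definition}
Let $W$ have positive entries and positive capacity. It is \emph{tied} if its tight rows are linearly dependent. Otherwise, it is \emph{regular} if $P_W$ is positive on every tight letter, and \emph{marginal} if not.
\end{definition}

With two inputs, every such channel is regular. Repeating a tight row gives a tied channel. Appending to a regular channel a row that is tight and outside the span of the others gives a marginal one.

Let $s_1<s_2<\cdots$ list the positive integers together with the numbers $2^k-\frac12$, $k\ge1$:
\[
(s_T)_{T\ge1}=1,\ \tfrac32,\ 2,\ 3,\ \tfrac72,\ 4,\ 5,\ 6,\ 7,\ \tfrac{15}2,\ 8,\ \ldots
\]

\begin{proposition}\label{prop:tri}
Let $W^0$ have positive entries and positive capacity, and let $\cW$ be a sufficiently small closed ball of channels around it. Then $A_T(R)=\Theta(R^s)$, where
\begin{enumerate}
\item $s=s_T$ if $W^0$ is regular;
\item $s=s_T$ for $T\le2$ and $s=3-2^{3-T}$ for $T\ge3$, if $W^0$ is marginal;
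\item $s=2-2^{1-T}$ if $W^0$ is tied.
\end{enumerate}
The regular channels form an open set of full Lebesgue measure. Every compact family of them has $A_T(R)\ge cR^{s_T}$. In case 1), every subfamily of the ball with measure at least $\alpha>0$ has $A_T(R)\le K_\alpha R^{s_T}$, where $K_\alpha$ does not otherwise depend on the subfamily.
\end{proposition}

\section{Learning Algorithm: MMI-Deadline}
In this section, we construct a policy with regret $O(\rho_T(a)\log a)$, and then show that every policy has worst-case regret $\Omega(\rho_T(a))$.

\subsection{MMI-Deadline}
The policy accumulates empirical mutual information up to a target $b$ slightly above $a$. It uses the parameters
\begin{gather*}
L=\log a,\qquad R=2\rho_T(a),\qquad \beta=2|\cX||\cY|+2,\qquad b=a+T\beta L,\\
B=4\beta|\cX|RL,\qquad \varepsilon=\frac1{2T\log|\cX|}<1,\qquad c_0=\frac d{1+\lambda}.
\end{gather*}
Thus $A_T(R)\ge a$, and all capacities exceed $c_0$. The common randomness consists of independent arrays $U_w$ of uniform variables, one for each message value $w$, with a fresh row for each slot.

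\begin{definition}[MMI-Deadline]
Start with the confidence set $\cC_0=\cW$ and the deficit $r_0=b$. In slot $t$, send nothing if $\cC_{t-1}=\emptyset$ or $r_{t-1}\le0$. Otherwise proceed as follows.
\begin{enumerate}
\item If no input law has been frozen, form $F_t=\{\mm:\ell_V(\mm)\le B\text{ for all }V\in\cC_{t-1}\}$. If some $\mm\in F_t$ has $|\mm|\ge\varepsilon a$, freeze $P^\circ=\mm/|\mm|$.
\item \emph{Exploration.} If there is still no frozen law, then $F_t$ is compact and convex. For each $x$, take a point of $F_t$ with the largest $x$-coordinate, and let $\mm$ be the average of these points. Put $P_t=\mm/|\mm|$ and $m_t=\lceil|\mm|\rceil$.
\item \emph{Delivery.} If a law is frozen, put $P_t=P^\circ$. Let $I_t^+$ and $I_t^-$ be the supremum and infimum of $I(P^\circ,V)$ over $V\in\cC_{t-1}$. Over integers $m\ge0$, put
\[
m_t=\begin{cases}
\max\{m:\ mI_t^++K_0\sqrt{\beta mL}\le r_{t-1}\},&t<T,\\
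\min\{m:\ mI_t^--K_0\sqrt{\beta mL}\ge r_{t-1}\},&t=T.
\end{cases}
\]
\item Send $m_t$ independent symbols of law $P_t$, generated from $U_M$. Let $\hat\nu_t$ be the joint empirical law of these inputs and their outputs. Put
\[
r_t=r_{t-1}-m_tI(\hat\nu_t),\qquad \cC_t=\{V\in\cC_{t-1}:\ m_th^2(\hat\nu_t,P_t\times V)\le\beta L\}.
\]
\end{enumerate}
An empty slot changes neither $r_t$ nor $\cC_t$. In the degenerate case $B>\varepsilon c_0a/2$, steps 1)--3) are replaced by a single block with $P_1$ uniform and $m_1=\lceil4|\cX|a/c_0\rceil$.

For each candidate $w$, the receiver replays the controller with $U_w$ and the received outputs. It accepts $w$ if the replay produces the received block lengths and ends with $r_T\le0$. If exactly one candidate is accepted, it is announced in full.
\end{definition}

The controller is optimistic about the channel until the last slot, so that it does not overshoot, and pessimistic in the last slot, so that it finishes. Because of the replay, it never has to describe its input laws to the receiver.

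\subsection{Regret Analysis of MMI-Deadline}
Let $W$ be the true channel, and let $\cG$ be the event that $W\in\cC_T$.

\begin{lemma}\label{lem:path}
Let $a$ be large and $B\le\varepsilon c_0a/2$. Then $m_t\le Ka$ on every sample path. On $\cG$,
\[
-KRL\le r_T\le0\qquad\text{and}\qquad\sum_tm_t\Delta_W(P_t)\le KRL .
\]
\end{lemma}
\noindent The lemmas of this section are proved in the Appendix.

\begin{theorem}[Regret Upper Bound]\label{thm:upper}
For large $a$ and every $W\in\cW$, MMI-Deadline delivers the whole message with probability at least $1-1/a$, and its regret is at most $K\rho_T(a)\log a$.
\end{theorem}

\begin{proof}
We have $m_t+1\le a^2$. Given the earlier slots, the pairs in slot $t$ are i.i.d.\ with law $P_t\times W$. By the method of types \cite{CK}, the probability that $m_tD(\hat\nu_t\|P_t\times W)>\beta L$ is at most $(m_t+1)^{|\cX||\cY|}a^{-\beta}\le a^{-2}$. So $\bbP(\cG^c)\le Ta^{-2}$.

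On $\cG$ the true message is accepted. In the main case, this is Lemma \ref{lem:path}. In the degenerate case, concavity gives $I(P_1,W)\ge C(W)/|\cX|$, so $m_1I(\hat\nu_1)\ge4a-K\sqrt{aL}\ge b$ by \eqref{eq:lip}.

For $w\ne M$, the array $U_w$ is independent of the outputs. An i.i.d.\ sequence of length $m$ has joint type $\hat\nu$ with a fixed sequence with probability at most $e^{-mI(\hat\nu)}$ \cite{CK}. Hence, in each slot of the replay, the conditional mean of $e^{m_tI(\hat\nu_t)}$ is at most $a^{2|\cX||\cY|}$. By Markov's inequality, $w$ is accepted with probability at most $a^{2T|\cX||\cY|}e^{-b}=e^{-a}a^{-2T}$. There are $e^a$ candidates, so the error probability is at most $(T+1)a^{-2}\le1/a$. In particular, $\bbE[a-G]\le1$.

It remains to bound $\bbE N_T$. In the degenerate case, $N_T\le Ka\le KRL$. In the main case, write $I(\hat\nu_t)=\hat H(X)-\hat H(X|Y)$ and condition on the earlier slots. By concavity, the mean of $\hat H(X|Y)$ is at most its true value. If $\hat P$ is the empirical input law, then
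\[
H(P_t)-\bbE\hat H(X)=\bbE D(\hat P\|P_t)\le\bbE\chi^2(\hat P\|P_t)\le|\cX|/m_t .
\]
So the conditional mean of $m_tI(\hat\nu_t)$ is at least $m_tI(P_t,W)-|\cX|$. Summing over $t$ gives
\[
C(W)\,\bbE N_T\le b+T|\cX|+\bbE\Big[\sum_tm_t\Delta_W(P_t)-r_T\Big].
\]
The bracket is at most $KRL$ on $\cG$ and at most $Ka$ elsewhere. Thus $C(W)\bbE N_T-a\le KRL$.
\end{proof}

\subsection{Optimality of MMI-Deadline}
Now consider an arbitrary policy whose regret is at most $R_0$ on all of $\cW$, where $\log a\le R_0\le a$. Let $\mm_t=(m_t(x))_x$ count the input letters of slot $t$, and let $P_t=\mm_t/m_t$. These are $\cF_{t-1}$-measurable. For a channel $W$, put
\[
S_t=\sum_{s\le t}\sum_{i\le m_s}\log\frac{W_{X_{s,i}}(Y_{s,i})}{P_sW(Y_{s,i})},
\]
where $(X_{s,i},Y_{s,i})$ is the $i$th input-output pair of slot $s$. We use three lemmas.

\begin{lemma}\label{lem:red}
For every $W\in\cW$, $\ \bbE_W\sum_t\ell_W(\mm_t)+\bbE_W|a-S_T|\le KR_0$.
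\end{lemma}

\begin{lemma}\label{lem:land}
For every $W\in\cW$, with $\bbP_W$-probability at least $0.9$,
\[
|a-C(W)N_t|\le K\big(R_0^{2^{T-t}}+\sqrt a\big)\qquad\text{for all }0\le t\le T .
\]
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $\eta\in(0,1)$, and run \eqref{eq:n}--\eqref{eq:B} at $W$ with $R=R_0/\eta^2$. Let $0\le t\le T$ be such that $n_s<\infty$ for $1\le s\le t$. Then the event
\[
E_t=\{m_s(x)\le2\eta\,n_s(x)\text{ for all }x\text{ and }1\le s\le t\}
\]
satisfies $\bbP_W(E_t)\ge1-K\sqrt\eta$. Moreover, $\bbP_W(F)\le\bbP_V(F)+K\sqrt\eta$ for all $V\in\cB_t$ and $F\in\cF_t$. The constant $K$ does not depend on $\eta$.
\end{lemma}

Lemma \ref{lem:red} says that any good code wastes little and steers $S_T$ to $a$. Lemma \ref{lem:land} works backward from the deadline and shows that the policy must be nearly finished early. Lemma \ref{lem:exp} works forward and shows that no policy learns faster than the recursion. The converse follows by comparing the two.

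\begin{theorem}[Regret Lower Bound]\label{thm:lower}
For large $a$, $\ \bar R_T^*(a)\ge c\,\rho_T(a)$.
\end{theorem}

\begin{proof}
Given a policy $\pi$, let $R_0=\max\{\sup_W\bar R(a,\pi,W),\log a\}$. Since $\rho_T(a)\ge a^{2^{-T}}$ outgrows $\log a$, it suffices to show that $\rho_T(a)\le KR_0$. If $R_0>a$, this follows from $A_T(R)\ge cR$. So assume $R_0\le a$.

Fix a constant $\eta$ so small that $K\sqrt\eta\le0.1$ in Lemma \ref{lem:exp} and $2\eta T|\cX|\log|\cX|\le\frac12$. Let $R=R_0/\eta^2$ and $W\in\cW$. Let $j$ be the first index in $\{1,\ldots,T\}$ with $n_j\ge a$, or $j=T+1$ if there is none. On $E_{j-1}$ we have $C(W)N_{j-1}\le a/2$. This event meets the event of Lemma \ref{lem:land}. Taking $t=j-1$ there gives, for large $a$,
\begin{equation}\label{eq:third}
a\le KR_0^{2^{T-j+1}} .
\end{equation}
If $j=T+1$, it follows that $A_T(W,R)\ge cR\ge ca$.

Suppose $j\le T$, and let $V\in\cB_{j-1}$. By \eqref{eq:third}, the bound in Lemma \ref{lem:land} at $t=j$ is at most $z=KR_0^{2^{T-j}}$. The event $|a-C(V)N_j|>z$ belongs to $\cF_{j-1}$ and has $\bbP_V$-probability at most $0.1$. By Lemma \ref{lem:exp}, its $\bbP_W$-probability is at most $0.2$. The event $|a-C(W)N_j|>z$ has $\bbP_W$-probability at most $0.1$. So some outcome avoids both events, and therefore $|a/C(V)-a/C(W)|\le Kz$. Taking the supremum over $V$ gives $a\,\omega_{j-1}\le KR^{2^{T-j}}$. Together with $n_j\ge a$ and \eqref{eq:third}, this shows again that $A_T(W,R)\ge ca$.

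Hence $A_T(R)\ge ca$. By Proposition \ref{prop:gen}, $A_T(KR)\ge a$.
\end{proof}

\begin{remark}
The result does not depend on the revenue formulation. Consider codes that deliver the whole message with error probability at most $1/a$. For them, the last term of \eqref{eq:regret} is at most $1+\lambda$. So the minimax excess length $\bbE N_T-a/C(W)$ of such codes also obeys \eqref{eq:main}.
\end{remark}

\section{Regret Exponents}
We now combine \eqref{eq:main} with the case studies. Table \ref{tab:exp} lists the first values.

\begin{theorem}[Exponents]\label{thm:exp}
For each family in Propositions \ref{prop:str} and \ref{prop:tri} that satisfies (A1) and (A2), with the value of $s$ given there,
\[
c\,a^{1/s}\le\bar R_T^*(a)\le K a^{1/s}\log a\qquad\text{for large }a.
\]
In particular, near a regular channel, regret $a^{1/i+o(1)}$ is attainable for an integer $i\ge1$ if and only if $T\ge i+\lfloor\log_2i\rfloor$.
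\end{theorem}

\begin{proof}
If $A_T(R)=\Theta(R^s)$, then $\rho_T(a)=\Theta(a^{1/s})$, and Theorems \ref{thm:upper} and \ref{thm:lower} apply. The integer $i$ has position $i+\lfloor\log_2i\rfloor$ in the sequence $(s_T)$.
\end{proof}

\begin{table}[ht]
\caption{Exponent of $a$ in the minimax regret}
\label{tab:exp}
\centering
\begin{tabular}{l|cccccc|c}
$T$&1&2&3&4&5&6&limit\\\hline
Known channel&$1/2$&$1/4$&$1/8$&$1/16$&$1/32$&$1/64$&$0$\\
One erasure class&$1$&$1/2$&$1/4$&$1/8$&$1/16$&$1/32$&$0$\\
Near a regular channel&$1$&$2/3$&$1/2$&$1/3$&$2/7$&$1/4$&$0$\\
Near a marginal channel&$1$&$2/3$&$1/2$&$2/5$&$4/11$&$8/23$&$1/3$\\
Near a tied channel; several erasure classes&$1$&$2/3$&$4/7$&$8/15$&$16/31$&$32/63$&$1/2$
\end{tabular}
\end{table}

By Proposition \ref{prop:gen}, no family is worse than the last row. The first row is strictly below all the others. So the other rows are unchanged if regret is measured, as in \cite{CE}, against a controller that knows the channel and has the same deadline.

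The third row is not caused by a few unfavorable channels. Let $\Omega$ be the set of all channels from $\cX$ to $\cY$ with $(1+\lambda)C(W)>d$.

\begin{theorem}[Almost Every Channel]\label{thm:ae}
There are policies $\pi_a$ such that, for almost every $W\in\Omega$, the bound $\bar R(a,\pi_a,W)\le a^{1/s_T}\log^2a$ holds for all sufficiently large $a$. Conversely, for any policies $\pi_a$ and any $\epsilon_a\to0$, the Lebesgue measure of
\[
\Omega_a=\{W\in\Omega:\ \bar R(a,\pi_a,W)\le\epsilon_a\,a^{1/s_T}\}
\]
tends to zero.
\end{theorem}

\begin{proof}
Exhaust the open set of regular channels in $\Omega$ by increasing compact sets $\cW_i$. By Proposition \ref{prop:tri} and Theorem \ref{thm:upper}, MMI-Deadline for $\cW_i$ has regret at most $a^{1/s_T}\log^2a$ on $\cW_i$ once $a$ exceeds some $a_i$. Letting $i$ grow slowly enough with $a$ proves the first claim.

For the converse, cover the same open set by countably many balls as in Proposition \ref{prop:tri}, each contained in $\Omega$. Suppose $\Omega_a$ meets one ball in measure at least $\alpha>0$ for arbitrarily large $a$. Apply Theorem \ref{thm:lower} to this intersection; its constants are the same for all subfamilies of the ball. By Proposition \ref{prop:tri}, we get $\epsilon_a\ge c_\alpha>0$, a contradiction. So the measure tends to zero in each ball. Finitely many balls cover all but an arbitrarily small part of $\Omega$.
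\end{proof}

\section{Conclusion}
In this paper, we determined the cost of coding over an unknown DMC within $T$ slots, up to a logarithmic factor, for arbitrary families and arbitrary codes. Early slots are spent on learning the input law, and late slots on removing the overshoot. Symmetric erasure channels need no learning of the input law, which is why they lose only one slot. At a generic channel, all but about $\log_2T$ of the slots go to learning.

Three questions remain. We did not identify the exact power of $\log a$. We kept $T$ fixed and did not track how the constants depend on it. Finally, MMI-Deadline feeds back every output and decodes by exhaustive search, and we do not know whether the same exponents can be reached with less feedback or with efficient decoding.

\appendix

\subsection{Proof of Proposition \ref{prop:gen}}
1) Since $\ell_V(\mm)\le|\mm|\log|\cX|$, we have $n_1(x)\ge R/\log|\cX|$. Also $\omega_0\le\log|\cX|$, so the term $j=1$ in \eqref{eq:A} is at least $cR$. Starting from $\cB_1\subseteq\cB_0$, induction shows that $n_t(x)$ increases and $\cB_t$ decreases with $t$. By homogeneity and induction, replacing $R$ by $sR$ multiplies each $n_t(x)$ by at least $s$ and shrinks each $\cB_t$. So it multiplies each term of \eqref{eq:A} by at least $s$.

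2) We show by induction that, with $\epsilon_t=K_tR^{-(1-2^{-t})}$ for suitable constants $K_t$,
\begin{equation}\label{eq:ind}
|I(P,V)-I(P,W)|\le\tfrac12\Delta_W(P)+\epsilon_t\qquad\text{for all }P\text{ and all }V\in\cB_t .
\end{equation}
This is clear for $t=0$. If it holds for $t$, then $\omega_t\le\epsilon_t$ and $\Delta_V(P)\le2\Delta_W(P)+2\epsilon_t$ on $\cB_t$. Hence, for every $P$,
\[
n_{t+1}(x)\ge\frac{R\,P(x)}{2\Delta_W(P)+2\epsilon_t}.
\]
An optimal $P$ gives $n_{t+1}\ge cR^{2-2^{-t}}$. For any $P$ and $V\in\cB_{t+1}$, \eqref{eq:lip} and \eqref{eq:B} bound the left side of \eqref{eq:ind} by
\[
K\sqrt{(\Delta_W(P)+\epsilon_t)/R}\le\tfrac12\Delta_W(P)+K/R+K\sqrt{\epsilon_t/R}.
\]
This proves \eqref{eq:ind} for $t+1$. The lower bound on $A_T$ follows by taking $j=T$, and the upper bound is immediate from \eqref{eq:A}.

3) We use two facts from \cite{vdD}: globally subanalytic sets are closed under Boolean operations and projections, and a positive globally subanalytic function on $[1,\infty)$ is asymptotic to $cR^s$ with $s$ rational. The function $I(P,W)$ is analytic near the compact set where $P$ is a probability vector and the entries of $W$ are at least a fixed positive number. So its restriction to that set is globally subanalytic. The function $A_T$ is defined from it and from semialgebraic data by a first-order formula, so $A_T$ is globally subanalytic too. \qed

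\subsection{Proof of Proposition \ref{prop:str}}
We will use the following consequence of \eqref{eq:n}:
\begin{equation}\label{eq:two}
V,V'\in\cB_t\ \text{ and }\ \min_P\,[\Delta_V(P)+\Delta_{V'}(P)]\ge\delta\quad\Longrightarrow\quad n_{t+1}\le2R/\delta .
\end{equation}

In 1) and 2), $n_1=\infty$. In 1), $\omega_0=0$, so $A_T(R)=R^{2^T}$. In 2), $c\le\omega_0\le K$. The term $j=1$ is then of order $R^{2^{T-1}}$, and the other terms are at most $R^{2^{T-1}}$.

For an erasure network, let $\mu^*=\max_i\mu_i$, and let $Q$ be the output law of uniform symbols on a best class. A row of class $i$ has divergence $\mu_i\log q+D(\mathrm{Ber}(\mu_i)\|\mathrm{Ber}(\mu^*))$ from $Q$. If $\mu_i<\mu^*$, the second term is at most $(\mu^*-\mu_i)^2/(\mu^*(1-\mu^*))<(\mu^*-\mu_i)\log q$. So $C=\mu^*\log q$, and only the best classes are tight.

For 3), let $W$ have all $\mu_i$ equal to an interior value. Let $V^\pm$ be obtained by changing $\mu_1$ by $\pm\theta$. Then $C(V^+)+C(V^-)=2C(W)+\theta\log q$. The output entropy is concave in the channel, and the row entropies are smooth in $\mu_1$. So $I(P,V^+)+I(P,V^-)\le2C(W)+K\theta^2$ for all $P$. Thus, for small $\theta>0$,
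\begin{equation}\label{eq:kink}
\Delta_{V^+}(P)+\Delta_{V^-}(P)\ge c\,\theta\qquad\text{for all }P .
\end{equation}
Put $n_0=1$. For $\theta=c\,n_t^{-1/2}$, both channels lie in $\cB_t$, so $n_{t+1}\le KR\sqrt{n_t}$ by \eqref{eq:two}. Hence $A_T(R)\le n_T\le KR^{2-2^{1-T}}$. Proposition \ref{prop:gen} gives the matching bound.

For 4), two networks with different best classes share no optimal input law. So $n_1(x)=\Theta(R)$ by \eqref{eq:two}. For large $R$, all members of $\cB_1$ have the same best class, and so $n_2=\infty$. Also $\omega_1\le KR^{-1/2}$, with a matching lower bound at an interior parameter. The term $j=2$ is therefore at least $cR^{2^{T-2}+1/2}$, and of this order at that parameter. The other terms are at most $KR^{2^{T-2}}$. \qed

\subsection{Proof of Proposition \ref{prop:tri}}
Let $\cX_0$ be the set of tight letters of $W^0$. In the ball, all entries are bounded below, $h(V_x,W_x)$ is comparable to $\|V_x-W_x\|$, and $g_W(x)\ge c$ for $x\notin\cX_0$.

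To \emph{stretch} a tight row $x$ of $W$ by $\theta$ means to replace it by $W_x+\theta(W_x-Q_W)$. At $\theta=0$, its divergence from the original $Q_W$ has derivative
\[
J_x=\sum_y\big(W_x(y)-Q_W(y)\big)\log\frac{W_x(y)}{Q_W(y)}>0 .
\]
If $P$ is optimal for $W$, the mutual information at $P$ has derivative $P(x)J_x$.

\emph{Tied channels.} We first find a channel $W$, arbitrarily close to $W^0$, with two optimal input laws. Take $P'$ with support $\cX_0$, close to an optimal law of $W^0$, and put $Q=P'W^0$. For $x\in\cX_0$, let $W_x=Q+\alpha_x(W^0_x-Q)$, where $\alpha_x$ is close to $1$ and is chosen so that $D(W_x\|Q)=C(W^0)$. Keep the other rows; their divergence from $Q$ is smaller. The law $P_1(x)\propto P'(x)/\alpha_x$ has output $Q$, so it is optimal for $W$. The old tight rows are affinely dependent, and the new ones lie in their affine hull, so the new ones are affinely dependent too. Since $P_1$ is positive on $\cX_0$, another law $P_2$ on $\cX_0$ has output $Q$, and it is also optimal.

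Choose $x$ with $P_1(x)>P_2(x)$, and let $V^\pm$ be $W$ with row $x$ stretched by $\pm\theta$. Then
\[
C(V^+)+C(V^-)\ge I(P_1,V^+)+I(P_2,V^-)\ge2C(W)+\theta\,(P_1(x)-P_2(x))J_x-K\theta^2 ,
\]
while $I(P,V^+)+I(P,V^-)\le2C(W)+K\theta^2$ for all $P$. This gives \eqref{eq:kink}, and we finish as in the previous proof.

\emph{Independent tight rows.} In the other two cases, the rows in $\cX_0$ are uniformly independent over the ball. Let $u=P-P_W$. Then $\|u\|\le K\|uW\|+KP(\cX\setminus\cX_0)$. Since $P_W(x)g_W(x)=0$, \eqref{eq:kkt} and Pinsker's inequality give, uniformly in $P$ and $W$,
\begin{equation}\label{eq:quad}
c\,\Delta_W(P)\le\sum_x|u(x)|g_W(x)+\|u\|^2\le K\Delta_W(P).
\end{equation}
Hence $\Delta_V+\Delta_W\ge c\|P_V-P_W\|^2$, and \eqref{eq:two} yields
\begin{equation}\label{eq:move}
n_{t+1}\le KR/\|P_V-P_W\|^2\qquad\text{for every }V\in\cB_t .
\end{equation}

\emph{Regular channels, lower bound on $A_T$.} The Hessian of $I(\cdot,W)$ is negative definite on the simplex over $\cX_0$. By the implicit function theorem, $P_W$ and $C(W)$ are smooth functions of the rows in $\cX_0$, and $P_W\ge c$ on $\cX_0$. In particular, regularity is an open condition.

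Suppose $\|V_x-W_x\|\le KR^{-t/2}$ for all $x\in\cX_0$ and $V\in\cB_t$, which is true for $t=0$. Then $\omega_t\le KR^{-t/2}$, and $\Delta_V(P_W)\le KR^{-t}$ by \eqref{eq:quad}. So $n_{t+1}(x)\ge cR^{t+1}$ on $\cX_0$, which gives the hypothesis for $t+1$. Therefore $A_T(R)\ge cR^s$, where
\begin{equation}\label{eq:s}
s=\max_{1\le j\le T}\min\Big\{j,\ 2^{T-j}+\frac{j-1}2,\ 2^{T-j+1}\Big\}.
\end{equation}
For a compact family of regular channels, $\cB_1$ has diameter $O(R^{-1/2})$. For large $R$ it lies in one of finitely many such balls, and the same induction runs from $t=1$.

We check that $s=s_T$. With $p=2^{T-j+1}$, the minimum in \eqref{eq:s} equals $\min\{j,p\}$ if $j\ne p$, and $j-\frac12$ if $j=p$. So it is at least an integer $i$ exactly when $j\ge i$, $p\ge i$ and $(j,p)\ne(i,i)$. Such a $j$ exists if and only if $T\ge i+\lfloor\log_2i\rfloor$. The values of $T$ not of the form $i+\lfloor\log_2i\rfloor$ are $2^k+k-1$, $k\ge1$. These are exactly the values for which $j=p$ can occur, and there $s=2^k-\frac12$.

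\emph{Regular channels, upper bound on $A_T$.} Stretching shows that $C$ has a nonzero derivative at $W^0$. We claim that $W\mapsto P_W$ does too. Suppose not, and write $P,Q$ for the optimal laws at $W^0$ and $f_x=W^0_x/Q$. Move a row $x\in\cX_0$ in a direction $v$ with $\sum_yv(y)=0$. Then $Q$ has derivative $P(x)v$, and $C$ has derivative $P(x)\sum v\log f_x$. For another letter $x'\in\cX_0$, differentiating $D(W_{x'}\|Q_W)=C(W)$ shows that the latter equals $-P(x)\sum vf_{x'}$. Since $v$ is arbitrary,
\[
\log f_x+f_{x'}\ \text{ is constant on }\cY\text{ for all distinct }x,x'\in\cX_0 .
\]
Multiply by $P(x')$, sum over $x'\ne x$, and use $\sum_xP(x)f_x=1$. This shows that $(1-P(x))\log f_x-P(x)f_x$ is constant. Since $C>0$, there are outputs $y,y'$ at which one of the $f_x$, $x\in\cX_0$, takes different values. By the display, all of them do. The logarithmic mean is smaller than the arithmetic mean, so
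\[
1-P(x)=P(x)\frac{f_x(y)-f_x(y')}{\log f_x(y)-\log f_x(y')}<P(x)\frac{f_x(y)+f_x(y')}2 .
\]
Summing over $\cX_0$ gives $|\cX_0|-1<1$, which contradicts $C>0$.

Hence there is a direction $H$ in which both derivatives are nonzero. If the ball is small, any two of its channels $W$ and $V=W+\theta H$ satisfy $|C(V)-C(W)|\ge c|\theta|$ and $\|P_V-P_W\|\ge c|\theta|$.

Now run the recursion for a subfamily of measure at least $\alpha$; this includes the ball itself. For $\eta\in(0,1)$, put $\delta_t=c_1(K_1R/\eta^2)^{-t/2}$, where $c_1\le1$ is a small constant and $K_1\ge1$ is a large one. By Fubini's theorem, some line parallel to $H$ meets the subfamily in a set of length at least $c\alpha$. Call a point of this set \emph{$t$-isolated} if no other point of the set lies at a distance in $[\eta\delta_t,\delta_t]$ from it. In an interval of length $\delta_t$, the $t$-isolated points have diameter at most $\eta\delta_t$. So their total outer length is at most $K\eta$. Take $\eta$ to be a small multiple of $\alpha$. Then some $W$ in the set is not $t$-isolated for any $0\le t<T$; let $V^{(t)}$ be the corresponding neighbors.

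If $t=0$ or $n_t\le(K_1R/\eta^2)^t$, then $V^{(t)}\in\cB_t$ by the choice of $c_1$. This gives $\omega_t\ge c\eta\delta_t$. By \eqref{eq:move} and the choice of $K_1$, it also gives $n_{t+1}\le(K_1R/\eta^2)^{t+1}$. By induction, $n_t\le K_\alpha R^t$ and $\omega_t\ge c_\alpha R^{-t/2}$. So $A_T(R)\le K_\alpha R^s$ with $s$ as in \eqref{eq:s}.

\emph{Marginal channels, upper bound on $A_T$.} Let $W=W^0$, and let $x_0$ be a tight letter with $P_W(x_0)=0$. By \eqref{eq:quad}, $\ell_W(\mm)\ge c\,m(x_0)^2/|\mm|$. So $n_t(x_0)\le K\sqrt{Rn_t}$.

Let $V$ be $W$ with row $x_0$ stretched by a small $\theta>0$. Then $D(V_{x_0}\|Q_W)\ge C(W)+c\theta$, whereas
\[
D(V_{x_0}\|Q_V)\le C(V)\le\sum_xP_V(x)D(V_x\|Q_W)\le C(W)+KP_V(x_0).
\]
Since $Q_V-Q_W=(P_V-P_W)V$, subtracting gives $\|P_V-P_W\|\ge c\theta$. Apply \eqref{eq:move} with $\theta=c$ for $t=0$, and with $\theta=c\,n_t(x_0)^{-1/2}$ for $t\ge1$. We obtain $n_1\le KR$ and $n_{t+1}\le KR^{3/2}\sqrt{n_t}$, so $n_t\le KR^{3-2^{2-t}}$.

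This settles $T=1$. For $T=2$, stretching a row of positive mass gives $\omega_1\ge cR^{-1/2}$, so $A_2(R)\le KR^{3/2}$. For $T\ge3$, the term $j=T$ is at most $R^2$, and the others are at most $n_{T-1}\le KR^{3-2^{3-T}}$.

\emph{Marginal channels, lower bound on $A_T$.} Let $W$ be any channel in the ball. Now put $\delta_t=R^{-(2-2^{1-t})}$, so that $\delta_0=1$ and $\delta_{t+1}=\sqrt{\delta_t}/R\ge R^{-2}$. We show by induction that
\begin{equation}\label{eq:marg}
\Delta_V(P)\le K(\Delta_W(P)+\delta_t)\qquad\text{for all }P\text{ and all }V\in\cB_t .
\end{equation}
This is clear for $t=0$. Assume it for $t$. Mix $P_W$ with the point mass at $x$, giving the latter weight $\delta_t/(\sqrt{\delta_t}+g_W(x))\le1$. By \eqref{eq:quad} and \eqref{eq:marg}, the mixture has $\Delta_V\le K\delta_t$ on $\cB_t$. Hence $n_{t+1}(x)\ge cR/(\sqrt{\delta_t}+g_W(x))$. For $V\in\cB_{t+1}$ and any $\zeta\in(0,1]$, it follows that
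\[
e_x:=\|V_x-W_x\|\le K\big(\sqrt{\delta_{t+1}}+\sqrt{g_W(x)/R}\big)\le K\big(\zeta g_W(x)+\sqrt{\delta_{t+1}}/\zeta\big),
\]
where we used $1/R\le\sqrt{\delta_{t+1}}$.

Let $\phi(P)=I(P,V)-I(P,W)$. At a point $P'$ between $P_W$ and $P$, its derivative along $u=P-P_W$ is
\[
\sum_xu(x)\big[D(V_x\|P'V)-D(W_x\|P'W)\big].
\]
Each bracket is at most $K(e_x+\sum_{x'}P'(x')e_{x'})$ in absolute value. Also $P'\le P_W+|u|$, and $g_W=0$ on the support of $P_W$. Therefore
\[
|\phi(P)-\phi(P_W)|\le K\zeta\sum_x|u(x)|g_W(x)+\frac{K\|u\|\sqrt{\delta_{t+1}}}{\zeta}\le K\zeta\,\Delta_W(P)+\frac{K\delta_{t+1}}{\zeta^3},
\]
by \eqref{eq:quad}. Fix $\zeta$ so that $K\zeta\le1$ on the right. Applying the bound to $P$ and to $P_V$ gives
\[
\Delta_V(P)=\Delta_W(P)-\Delta_W(P_V)+\phi(P_V)-\phi(P)\le2\Delta_W(P)+K\delta_{t+1},
\]
which completes the induction.

Taking $P=P_W$ in \eqref{eq:marg} gives $n_t\ge cR^{3-2^{2-t}}$. For $T\ge3$, choose $j=T-1$. By Proposition \ref{prop:gen}, $R^2/\omega_{T-2}\ge cR^{3-2^{2-T}}$, so $A_T(R)\ge cR^{3-2^{3-T}}$. For $T\le2$, Proposition \ref{prop:gen} already gives the bound.

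\emph{Almost every channel is regular.} A marginal or tied channel has a tight letter $x$ that some optimal law does not use. In the tied case, move an optimal law along a linear dependence of the tight rows until a coordinate vanishes. Deleting row $x$ then changes neither $C$ nor $Q$. So $W_x$ lies on a level set of the strictly convex function $D(\cdot\|Q)$, and this level set is determined by the other rows. By Fubini's theorem, such channels form a null set. So do the channels with a zero entry or zero capacity. \qed

\subsection{Proof of Lemma \ref{lem:path}}
An exploration slot has $m_t\le\varepsilon a+1$. So the deficit stays above $a/2$ during exploration. The frozen law satisfies
\begin{equation}\label{eq:frozen}
\Delta_V(P^\circ)\le B/(\varepsilon a)\le c_0/2
\end{equation}
on the confidence set at the time of freezing, and on all later ones. Hence $I_t^-\ge c_0/2$, and a delivery slot has $m_t\le K(r_{t-1}+L)\le Ka$. On $\cG$, each slot of either kind has $m_t\Delta_W(P_t)\le KB$. It remains to bound $r_T$ on $\cG$.

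Run \eqref{eq:n}--\eqref{eq:B} at $(W,R)$, and choose $j$ for which all three terms in \eqref{eq:A} are at least $a$. We claim that $\cC_t\subseteq\cB_t$ as long as exploration lasts. If $\cC_{t-1}\subseteq\cB_{t-1}$, then $F_t$ contains $B/R$ times the feasible set in \eqref{eq:n}. If slot $t$ explores, it follows that $m_tP_t(x)\ge4\beta L\,n_t(x)$ for all $x$. For $V\in\cC_t$, the triangle inequality gives $m_t\sum_xP_t(x)h^2(V_x,W_x)\le4\beta L$. So $V\in\cB_t$, as claimed.

Since $n_j\ge a>\varepsilon a$, a law is frozen in some slot $\tau\le j$. Moreover,
\begin{equation}\label{eq:tau}
a\,\omega_{\tau-1}+\sqrt a\le KR^{2^{T-\tau}} .
\end{equation}
For $\tau=j$, this is the choice of $j$. For $\tau<j$, it follows from $a\le R^{2^{T-j+1}}\le R^{2^{T-\tau}}$.

On $\cG$, \eqref{eq:lip} gives $|m_tI(\hat\nu_t)-m_tI(P_t,W)|\le K_0\sqrt{\beta m_tL}$. The choice of $m_t$ then ensures $r_t\ge0$ for $t<T$ and $r_T\le0$. Its maximality, or its minimality when $t=T$, gives
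\begin{equation}\label{eq:miss}
|r_t|\le m_t(I_t^+-I_t^-)+K\sqrt{(m_t+1)L},\qquad \tau\le t\le T .
\end{equation}
By \eqref{eq:frozen} and the claim, $I_\tau^+-I_\tau^-\le2\omega_{\tau-1}+B/(\varepsilon a)$. With \eqref{eq:tau}, this gives $|r_\tau|\le KLR^{2^{T-\tau}}$.

If $\tau<T$, then $m_\tau\ge ca$, because $r_{\tau-1}\ge a/2$. So $I_t^+-I_t^-\le K\sqrt{L/a}$ for $t>\tau$, by \eqref{eq:lip} and the definition of $\cC_\tau$. Now \eqref{eq:miss} gives $|r_t|\le K\sqrt{(r_{t-1}+L)L}$. By induction, $|r_t|\le KLR^{2^{T-t}}$ for all $t\ge\tau$. \qed

\subsection{Proof of Lemma \ref{lem:red}}
Write $C=C(W)$ and $\ell_t=\ell_W(\mm_t)$. By \eqref{eq:regret}, $\bbE N_T\le Ka$. Under any $P\times W$, the information density $\imath=\log(W_X(Y)/PW(Y))$ satisfies $\bbE e^{\imath}\le|\cX|$ and $\bbE e^{-\imath}\le1$. So its second and third absolute moments are at most $K$. Given $\cF_{t-1}$, the increment $S_t-S_{t-1}$ is thus a sum of independent terms. It has mean $Cm_t-\ell_t\ge0$ and variance $m_t\sigma^2(P_t,W)\le Km_t$, and the third absolute central moments of its terms sum to at most $Km_t$.

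Let $p(\mm)=\prod_x[(m(x)+1)(m(x)+2)]^{-1}$, which is a probability law on nonnegative integer vectors. Put $\Gamma=-\sum_t\log p(\mm_t)$. By Jensen's inequality, $\bbE\Gamma\le K\log a$. Define a law $\mathbb Q$ on $T$-tuples $y$ of output blocks as follows. Independently for each slot, draw $\mm$ from $p$, and then draw $|\mm|$ i.i.d.\ outputs from $(\mm/|\mm|)W$.

Given $U=u$ and $M=w$, a possible output tuple $y$ determines all the inputs. Keeping only the actual compositions in the mixture $\mathbb Q$, we get
\[
\bbP(y\mid u,w)\,e^{-S_T-\Gamma}\le\mathbb Q(y).
\]
If the receiver announces $g$ nats on seeing $(u,y)$, then exactly a fraction $e^{-g}$ of the messages agree with it. Averaging over $w$ and summing over $y$, we see that correct announcements contribute at most $1$ to $\bbE e^{G-S_T-\Gamma}$. Incorrect ones have $G=0$ and also contribute at most $1$. Since $z^+\le e^z$,
\[
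\bbE(G-S_T)^+\le\bbE\Gamma+2\le K\log a .
\]
Finally, $C\,\bbE N_T=\bbE\sum_t\ell_t+\bbE S_T$. So \eqref{eq:regret} can be written as
\[
\frac Cd\,\bar R=\bbE\sum_t\ell_t+\bbE|S_T-G|-2\,\bbE(G-S_T)^++\Big(\frac{(1+\lambda)C}d-1\Big)\bbE[a-G].
\]
By (A1), the last coefficient is at least $\kappa/d$. The lemma follows from $|a-S_T|\le|S_T-G|+(a-G)$ and $\log a\le R_0$. \qed

\subsection{Proof of Lemma \ref{lem:land}}
Keep the notation of the previous proof, and let $\xi_t=a-S_t$. We claim that, for $z\ge1$ and $u\ge z\max\{4,2\kappa^{-1}\log|\cX|\}$,
\begin{equation}\label{eq:anti}
\bbP\big(\xi_{t-1}\ge u,\ \ell_t\le z,\ |\xi_t|\le z\big)\le Kz/\sqrt u .
\end{equation}
Condition on $\cF_{t-1}$, with $\xi_{t-1}\ge u$ and $\ell_t\le z$.

If $Cm_t-\ell_t\le\xi_{t-1}/2$, then $Cm_t\le\xi_{t-1}$, and the increment must exceed its mean by at least $\xi_{t-1}/4$. By Chebyshev's inequality, this has probability at most $K/u$.

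Otherwise, $m_t\ge u/(2C)$, and $\Delta_W(P_t)=\ell_t/m_t\le\kappa$. By (A2), the variance of the increment is at least $\kappa m_t$. The Berry--Esseen theorem for independent summands bounds the probability of any interval of length $2z$ by $K(z+1)/\sqrt{m_t}$. This proves \eqref{eq:anti}.

Since $S_t$ is a submartingale, Lemma \ref{lem:red} gives $\bbE(-\xi_t)^+\le\bbE|\xi_T|\le KR_0$. For a large constant $K'$, put $z_T=K'R_0$ and $z_{t-1}=K'z_t^2$. By Markov's inequality and \eqref{eq:anti}, the following hold with probability at least $1-K/\sqrt{K'}$:
\begin{itemize}
\item $\sum_t\ell_t\le z_T$, $\ |\xi_T|\le z_T$, and $\xi_t\ge-z_T$ for all $t$;
\item for no $t$ does the event in \eqref{eq:anti} occur with $(u,z)=(z_{t-1},z_t)$.
\end{itemize}
Choose $K'$ so that this probability is at least $0.95$. Backward induction then gives $|\xi_t|\le z_t\le KR_0^{2^{T-t}}$ for all $t$.

Finally, $a-CN_t=\xi_t-\sum_{s\le t}\ell_s+Z_t$, where $Z_t=S_t-\sum_{s\le t}(Cm_s-\ell_s)$ is a martingale with $\bbE Z_T^2\le K\,\bbE N_T\le Ka$. By the maximal inequality, $\max_t|Z_t|\le K\sqrt a$ with probability at least $0.95$. \qed

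\subsection{Proof of Lemma \ref{lem:exp}}
For each letter $x$, generate in advance an i.i.d.\ list of outputs, and answer each use of $x$ with the next entry. Let $0\le s\le t$ and $F\in\cF_s$. On $E_s$, the first $s$ slots use $x$ at most $2\eta Tn_s(x)$ times. So $E_s\cap F$ is determined by $U$, $M$ and that many entries of each list. Total variation is at most $h$, and $h^2$ is subadditive on product laws. By \eqref{eq:B},
\begin{equation}\label{eq:tv}
\bbP_W(E_s\cap F)\le\bbP_V(F)+\sqrt{2\eta T|\cX|}\qquad\text{for }V\in\cB_s .
\end{equation}

Now fix $1\le s\le t$. The sets $\Lambda_V=\{\mm:\ell_V(\mm)\le R\}$, $V\in\cB_{s-1}$, are closed and convex and contain $0$. Consider the box $\prod_x[0,2n_s(x)]$. Each face $m(x)=2n_s(x)$ is compact, has dimension $|\cX|-1$, and is disjoint from $\bigcap_V\Lambda_V$ by \eqref{eq:n}. By Helly's theorem, it is disjoint from the intersection of at most $|\cX|$ of these sets. So there is a set $\mathcal H\subseteq\cB_{s-1}$ of at most $|\cX|^2$ channels such that $\bigcap_{V\in\mathcal H}\Lambda_V$ meets none of these faces. This intersection is convex and contains $0$, so it lies in the box.

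On $E_{s-1}\setminus E_s$, the vector $\mm_s/\eta$ is outside the box. Hence $\ell_V(\mm_s)>\eta R=R_0/\eta$ for some $V\in\mathcal H$. For each fixed $V$, this event belongs to $\cF_{s-1}$. By Lemma \ref{lem:red} and Markov's inequality, its $\bbP_V$-probability is at most $K\eta$. Applying \eqref{eq:tv} at $s-1$ and summing over $\mathcal H$ gives $\bbP_W(E_{s-1}\setminus E_s)\le K\sqrt\eta$. Summing over $s$ proves the first claim. The second follows from the first and \eqref{eq:tv} at $s=t$. \qed

\end{document}
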